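# Message Size and Local Detectability in Non-Commuting Directed Block Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Wilinski, Mazzarisi, Tantari and Lillo located the belief propagation threshold of the directed stochastic block model, assuming that the transfer matrix commutes with its transpose. Under that assumption, two real numbers per message reach the threshold for any number $q$ of groups. We show that no such reduction exists in general, even approximately. Our setting is local, memoryless, non-backtracking message passing, started from a vanishing fraction of revealed labels. For every large $q$, and average degree large in terms of $q$, we construct models whose signal is $1.005$ times the threshold. In these models every linear scheme with $q/50$ numbers per message fails, and so does every nonlinear scheme with $q/70$ bits per message. Both bounds have the optimal order. At any fixed average degree of at least three, linear schemes can need at least of order $\log q$ numbers. For linear schemes, the factor $1.005$ cannot be raised above $(1+\sqrt2)/2$.

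## I. INTRODUCTION

Belief propagation (BP) detects the groups of a sparse network by sending a probability vector with $q$ entries along every link [1]. In an undirected block model most of this vector is not needed for detection. Its component along one leading eigenvector of the transfer matrix evolves on its own near the uninformative fixed point. This is why non-backtracking methods with scalar messages reach the Kesten–Stigum threshold [2–4].

Wilinski et al. [5] carried the stability analysis over to directed networks. There a perturbation is multiplied by a matrix $T$ or by its transpose, according to the direction of the link. They obtain the threshold when $[T,T^T]=0$, and in that case one complex number per message is enough. Popular spectral methods for directed networks likewise put a real or complex scalar on each link [6,7]. Without commutation, Liu, Mohanty and Raghavendra [8] turn an unstable BP fixed point into an efficient algorithm by using the full transfer matrices. We ask whether messages of that size are necessary.

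The closest lower bound is due to Jain, Koehler, Liu and Mossel [9], who proved a conjecture of Evans et al. [10]. For two groups on a regular tree, messages with $L$ symbols miss the threshold by $L^{-\Theta(1)}$. A fixed margin above the threshold therefore costs a fixed number of bits. We know of no earlier lower bound that grows with $q$ at a fixed margin. Our treatment of nonlinear schemes borrows two ideas: Gaussian approximation through fourth moments from [9], and the bound on information in a quantized Gaussian from Barnes, Han and Özgür [11].

The linear question has a counterpart in operator space theory. Pisier [12] showed that matrices of bounded size lose a factor of at least $r/(2\sqrt{r-1})$, in squared norm, when approximating the operator Hilbert space of dimension $r$. Quantum expanders [13] express the same obstruction. For us $r$ is the number of link types. Directions supply only $r=2$, where this factor equals one. Related obstructions in the smallest possible dimension were found recently for specially built operator systems [14,15]. Here the norm is dictated by the block model, so a different construction is needed.

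In this paper we first find the exact threshold of linear message passing of each width. We then build directed models in which coming within a fixed factor of the BP threshold takes of order $q$ numbers and, at large degree, of order $q$ bits. At the same margin and large degree, twelve bits suffice for the asymmetric planted partition of [5]. Finally, we bound how much a bounded width can lose in any balanced directed model. All lower bounds concern the local schemes defined below.

## II. MODEL

*Balanced directed block models.* Each of $N$ nodes has an independent uniform label $t_i\in\{1,\dots,q\}$. Given the labels, each link $i\to j$ is present independently with probability $c_{t_it_j}/N$. As in [5], every group has mean in-degree and mean out-degree $c/2$. Equivalently,
$$c_{ab}=\tfrac c2\,(1+qT_{ab}),$$
where the transfer matrix $T$ has zero row and column sums. We regard $T$ as an operator on $V=\mathbf 1^\perp\subset\mathbb R^q$, and put $T_+=T$ and $T_-=T^T$. Any operator $M$ on $V$ gives such a model, with $T=M/\sqrt c$, once $c\ge q^2\|M\|_{\rm op}^2$.

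We let $N\to\infty$ first, so neighbourhoods become Poisson trees. A node with label $a$ has $\mathrm{Poisson}(c/2)$ children in each direction $\pm$. Each child has label $b$ with probability $1/q+(T_\pm)_{ab}$.

Encode label $a$ by $u_a=\sqrt q\,(e_a-\mathbf 1/q)\in V$. Then
$$\mathbb E u_t=0,\qquad \mathbb E\,u_tu_t^T=I,\qquad \mathbb E[u_{\rm child}\mid t]=T_\pm^Tu_t. \tag{1}$$

*Message passing.* Each label is revealed independently with probability $\alpha$, as in [16]. Put $y_i=u_{t_i}$ if it is revealed, and $y_i=0$ otherwise.

A *scheme* starts from empty messages. In each round, node $i$ computes its message to a neighbour $j$ from $y_i$ and the previous messages of its other neighbours, each tagged with the direction of its link. Nothing else is stored. The rule is the same at all nodes, but may depend on the round and on $c,T,\alpha$. Letting it also depend on the direction of the link to $j$ would at most double the message length, since both versions can be sent.

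We consider two classes.

- A *linear scheme of width $k$* has messages in $\mathbb R^k$ and, for arbitrary matrices $W_0,W_\pm$, the update
$$m'_{i\to j}=W_0\,y_i+\sum_{l\in\partial i\setminus j}W_{\pm}\,m_{l\to i}.$$
This includes power iteration, started from the revealed labels, of non-backtracking matrices with $k\times k$ weights. Complex scalar weights have width two.
- An *$L$-symbol scheme*, or scheme with $\log_2L$ bits, uses arbitrary randomized rules with $L$ possible messages.

Let $\xi$ be the best mean square estimate of a node's $u_t$ from its input. Let $x$ be the best estimate from the message it sends, and put $X=\mathbb E\,xx^T$. For linear schemes these are the best estimates of the linear form above. Otherwise they are conditional expectations. In an update, $x,X$ refer to incoming messages and $x',X'$ to the outgoing one. Always $X'\preceq\mathbb E\,\xi\xi^T$.

On the Poisson tree, the input to a node's final decision has the same law as the input to an update. We therefore measure accuracy by
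$$\rho=\mathbb E|\xi|^2/(q-1).$$
When $\xi$ is a conditional expectation, the posterior is $(1+u_a\cdot\xi)/q$. The best overlap in the sense of [5] is then $Q=\mathbb E\max_a(u_a\cdot\xi)/(q-1)$, and $\rho\le Q\le\sqrt\rho$.

Take the supremum of $\rho$ over all schemes in a class and all numbers of rounds. The class *detects* if this supremum stays bounded away from zero as $\alpha\to0$. It *fails* if the supremum tends to zero. BP computes the exact posterior on the tree, so it detects whenever any class does.

*Growth rates at bounded rank.* Write $\langle X,Y\rangle=\operatorname{tr}X^TY$, with norm $\|\cdot\|$. Let $\mathcal S_k$ be the set of positive semidefinite matrices of norm one and rank at most $k$. Define
$$\Phi_T(X)=\tfrac12\left(TXT^T+T^TXT\right),\qquad \lambda_k(T)=\max_{X,Y\in\mathcal S_k}\langle Y,\Phi_T(X)\rangle. \tag{2}$$
The map $\Phi_T$ is self-adjoint and preserves positivity. We write $\lambda$ for the value without a rank constraint, so $\lambda=\lambda_{q-1}\le\|T\|_{\rm op}^2$.

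For $K\succeq0$, let $\|K\|_{(k)}=\max_{Y\in\mathcal S_k}\langle Y,K\rangle$. This is the Euclidean norm of the $k$ largest eigenvalues of $K$. It is convex and monotone in $K$. If $X\succeq0$ has rank at most $k$, then
$$\|X\|_{(k)}=\|X\|,\qquad \|\Phi(X)\|_{(k)}\le\lambda_k\|X\|. \tag{3}$$

## III. RESULTS

*Thresholds for short messages.* The numbers $\lambda_k$ control both classes of schemes.

**Theorem 1.** *Consider a balanced directed block model.*

*(a) Linear schemes of width $k$ detect if $c\lambda_k>1$ and fail if $c\lambda_k<1$.*

*(b) If $c\lambda_k<1$, then $k$-symbol schemes fail. If $c\lambda<1$, then BP fails.*

*(c) Fix $M$ with $\lambda_k(M)<1$ and let $T=M/\sqrt c$. For all sufficiently large $c$, schemes with at most $e^{k/2}$ symbols fail.*

The proof is in Appendices A and B. In particular, the BP threshold is $c\lambda=1$.

*Commuting models.* The asymmetric planted partition of [5] has odd $q$. Its affinity $c_{ab}$ equals $c_{\rm in}$, $c^{(1)}_{\rm out}$ or $c^{(2)}_{\rm out}$ according as $(b-a)\bmod q$ is zero, odd, or even and nonzero.

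**Proposition 2.** *If $[T,T^T]=0$, then $\lambda_2=\lambda=\|T\|_{\rm op}^2$. If moreover $T=M/\sqrt c$ is an asymmetric planted partition with $c^{(1)}_{\rm out}\ne c^{(2)}_{\rm out}$ and $\lambda(M)\ge1.005$, then 12-bit schemes detect for all $c\ge c_0(M)$.*

*Proof.* A real normal matrix has a line or plane, invariant under $T$ and $T^T$, on which it is $\|T\|_{\rm op}$ times an orthogonal map. The projection $H$ onto this subspace satisfies $\Phi(H)=\|T\|_{\rm op}^2H$. The second claim is proved in Appendix B. ∎

This recovers the threshold of [5] and shows that width two attains it.

*Non-commuting models.* Our main result is that the required size can be linear in $q$.

**Theorem 3.** *For every sufficiently large $q$ there is an operator $M$ on $V$ with the following properties. For all $c\ge2q^2$, the matrix $T=M/\sqrt c$ defines a balanced model with $c\lambda=1.005$, so BP detects.*

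*(a) Linear schemes of width at most $q/50$ fail. Those of width $q-1$ detect.*

*(b) If $c\ge c_0(q)$, schemes with at most $q/70$ bits fail. Those with $6q$ bits detect.*

Large degree is not the cause of the obstruction.

**Theorem 4.** *Fix $c\ge3$. For every $k$ there is a balanced model with average degree $c$, with $e^{O(k)}$ groups and with $c\lambda\ge1.005$, in which linear schemes of width $k$ and $k$-symbol schemes fail.*

*The construction.* We use one external result, a case of Theorem 4 of Bordenave and Collins [17]. On an even number of points, let $S$ be the matrix of a uniform permutation and $S'$ that of an independent uniform perfect matching. Restrict the map
$$Z\mapsto SZS^T+S^TZS+S'ZS'$$
to the orthogonal complement of the identity and all-ones matrices. Its largest eigenvalue converges in probability to $2\sqrt2$, the spectral radius of the 3-regular tree.

Let $U$ and $R$ be the restrictions of $S$ and $S'$ to the vectors with zero sum. Since $3-2\sqrt2>1/6$, we obtain the following for every large odd $n$. There are orthogonal $n\times n$ matrices $U$ and $R=R^T$ such that every matrix $Z$ satisfies
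$$\|Z-UZU^T\|^2+2\|Z^\circ\|^2\ \ge\ \tfrac16\,\Big\|Z-\tfrac{\operatorname{tr}Z}{n}I\Big\|^2,\qquad Z^\circ=\tfrac12(Z-RZR). \tag{4}$$

Let $\tau$ be the symmetric matrix equal to $\ln\sqrt3$ on one eigenspace of $R$ and to $\ln(2\sqrt3)$ on the other. Set
$$D=\cosh\tau,\qquad A=D^{-1/2}UD^{-1/2},\qquad B=\tanh\tau,\qquad M_0=\sqrt2\begin{pmatrix}0&B\\A&0\end{pmatrix}. \tag{5}$$
We have $\|A\|_{\rm op}\le\sqrt3/2$ and $\|B\|_{\rm op}\le 11/13$, so $\|M_0\|_{\rm op}^2\le3/2$.

Put $\Psi(X)=AXA^T+BXB$. The identity $\cosh^2=1+\sinh^2$ gives
$$\Psi(D)=\Psi^*(D)=D \tag{6}$$
whatever $U$ is. Thus the full rank matrix $D$ propagates without loss.

If $\tau$ were scalar, the projection onto an invariant plane of $U$ would also propagate without loss. The two values of $\tau$ prevent this. They force a nearly lossless matrix to nearly commute with $R$ as well as $U$, although $R$ is not a separate link type.

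**Lemma 5.** *If $k\le n$ and $X,Y\succeq0$ have rank at most $k$, then*
$$\langle Y,\Psi(X)\rangle\le\Big(1-\frac{n-k}{171\,(n+2k)}\Big)\|X\|\,\|Y\|.$$

*Proof.* Take $\|X\|=\|Y\|=1$. Work in an eigenbasis of $\tau$, with eigenvalues $\tau_i$. Write $X=D^{1/2}ZD^{1/2}$ and $Y=D^{1/2}Z'D^{1/2}$. We have
$$\cosh\tau_i\cosh\tau_j=1+\sinh\tau_i\sinh\tau_j+\big(\cosh(\tau_i-\tau_j)-1\big).$$
The last bracket is $0$ when $\tau_i=\tau_j$ and $1/4$ otherwise. Hence
$$\mathcal E:=\|X\|^2+\|Y\|^2-2\langle Y,\Psi(X)\rangle=\mathcal E_1+\mathcal E_2+\mathcal E_3,$$
where
$$\mathcal E_1=\|Z'-UZU^T\|^2,\qquad \mathcal E_2=\sum_{i,j}\sinh\tau_i\sinh\tau_j\,(Z'-Z)_{ij}^2,\qquad \mathcal E_3=\tfrac14\big(\|Z^\circ\|^2+\|Z'^\circ\|^2\big).$$
Since $\sinh\tau_i\ge1/\sqrt3$ and $\tanh\tau_i\ge1/2$, we get
$$\|Z'-Z\|^2\le3\mathcal E_2,\qquad \|X-Y\|^2\le4\mathcal E_2.$$

Let $\bar Z=(Z+Z')/2$ and $w=\operatorname{tr}\bar Z/n$. Then
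$$\|\bar Z-U\bar ZU^T\|\le\sqrt{\mathcal E_1}+\|Z'-Z\|\le2\sqrt{\mathcal E_1+\mathcal E_2},\qquad 2\|\bar Z^\circ\|^2\le4\mathcal E_3.$$
So (4) gives $\|\bar Z-wI\|^2\le24\,\mathcal E$. The eigenvalues of $D^2$ are $4/3$ and $169/48$. By the parallelogram law,
$$\|X-wD\|^2+\|Y-wD\|^2=2\|D^{1/2}(\bar Z-wI)D^{1/2}\|^2+\tfrac12\|X-Y\|^2\le171\,\mathcal E. \tag{7}$$

On the other hand, a matrix of low rank is far from every multiple of $D$. The eigenvalues of $D^2$ differ by a factor less than three, so
$$\|X-wD\|^2\ge1-\frac{\langle X,D\rangle^2}{\|D\|^2}\ge1-\frac{\|D\|_{(k)}^2}{\|D\|^2}\ge\frac{n-k}{n+2k}.$$
The same holds for $Y$. Insert both bounds in (7) and use $\mathcal E=2-2\langle Y,\Psi(X)\rangle$. ∎

*Proof of Theorem 3.* If a $2n\times2n$ matrix $X$ has diagonal blocks $X_1,X_2$, then $\Phi_{M_0}(X)$ has diagonal blocks $\Psi^*(X_2),\Psi(X_1)$.

By Lemma 7(i) in Appendix A, there are $X,Y\in\mathcal S_k$ with $\Phi_{M_0}(X)\succeq\lambda_kY$ and $\Phi_{M_0}(Y)\succeq\lambda_kX$. Their four diagonal blocks are positive semidefinite, of rank at most $\min(k,n)$, and not all zero. Suppose $Y_2$ has the largest norm; the other cases are alike. Then
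$$\lambda_k\|Y_2\|^2\le\langle Y_2,\Psi(X_1)\rangle,\qquad \|X_1\|\le\|Y_2\|.$$
Lemma 5 now bounds $\lambda_k$. By (6), $\Phi_{M_0}$ fixes $D\oplus D$. Since $23/(26\cdot171)>1/194$, we conclude that
$$\lambda(M_0)=1,\qquad \lambda_k(M_0)\le\frac{193}{194}<\frac1{1.0051}\quad\text{for }k\le n/24. \tag{8}$$

Choose $n$ odd with $2n\le q-1\le2n+3$, and let $M=\sqrt{1.005}\,M_0\oplus0$ on $V$. By Lemma 7(ii), the zero block does not change any $\lambda_k$. For large $q$, the integer $k=\lfloor q/50\rfloor$ satisfies $k\le n/24$ and $2^{q/70}\le e^{k/2}$. Theorem 1 gives part (a) and the lower bound in (b). The scheme with $6q$ bits is built in Appendix B. ∎

Theorem 4 follows from (8) by a Gaussian construction given in Appendix C.

*How large the gap can be.* We have not optimized the constant $1.005$, but it cannot be made large.

**Theorem 6.** *For every $T$, every $d\ge1$ and $k=2^{d+1}-1$,*
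$$\lambda_k\ \ge\ \frac{2}{1+\sqrt2}\,\cos^2\!\Big(\frac{\pi}{d+2}\Big)\,\lambda.$$
*Hence for each $\eta>0$ there is one width at which linear schemes detect in every balanced model with $c\lambda\ge(1+\sqrt2)/2+\eta$.*

The proof is in Appendix D.

## IV. CONCLUSIONS

The commutation assumption of [5] does more than simplify the threshold formula. It confines the linear problem to a plane, whatever the number of groups. Without it, link directions alone can force a local scheme to carry a constant fraction of the BP message, even at a fixed distance from the threshold.

The worst factor lost by linear schemes of large bounded width lies between $1.005$ and $(1+\sqrt2)/2<1.208$. Its exact value is open. At fixed degree our lower bound on the width is only logarithmic in $q$. Our bounds also do not cover algorithms that store past messages or use global information.

## APPENDIX A: THRESHOLDS AT ANY DEGREE

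**Lemma 7.**

*(i) If $\lambda_k>0$, there are $X_*,Y_*\in\mathcal S_k$ with $\Phi(X_*)\succeq\lambda_kY_*$ and $\Phi(Y_*)\succeq\lambda_kX_*$. Without a rank constraint both are equalities.*

*(ii) Compressing $T$ to a subspace does not increase $\lambda_k$. Also $\lambda_k(T\oplus T')=\max\{\lambda_k(T),\lambda_k(T')\}$.*

*(iii) If $K\succeq0$, $0\preceq\Sigma\preceq I$ and $\operatorname{tr}\Sigma\le k$, then $\|\Phi(K^{1/2}\Sigma K^{1/2})\|_{(k)}\le\lambda_k\|K\|_{(k)}$.*

*Proof.* (i) Take maximizers in (2). Then $\lambda_kY_*$ is a best approximation of rank at most $k$ to $\Phi(X_*)$. By the Eckart–Young theorem it is a spectral truncation of $\Phi(X_*)$, which gives the first claim. The second follows because $\Phi$ is self-adjoint.

(ii) Compression only restricts the matrices allowed in (2). For a direct sum, take diagonal blocks in (i). If $Y_1$ has the largest norm of the four blocks, then
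$$\lambda_k(T\oplus T')\|Y_1\|^2\le\langle Y_1,\Phi_T(X_1)\rangle\le\lambda_k(T)\|Y_1\|^2.$$
The other cases are alike.

(iii) The matrix $\Sigma$ is a convex combination of projections $\Pi$ of rank at most $k$. Each $K^{1/2}\Pi K^{1/2}$ has rank at most $k$ and is dominated by $K$. Apply (3) and convexity. ∎

*Proof of Theorem 1(a).* Messages have mean zero. After a linear change of variables we may assume $\mathbb E\,mm^T=I$. Put $G=\mathbb E\,u_tm^T$. Then $X=GG^T$. Also $\mathbb E[m\mid t]=G^Tu_t$, because every centred function of $t$ is linear in $u_t$.

The next message is a linear function of
$$h=\Big(\frac{y}{\sqrt{\alpha(1-\alpha)}},\ \sqrt{\tfrac2c}\sum_{+}m_l,\ \sqrt{\tfrac2c}\sum_{-}m_l\Big).$$
The three parts are independent given $t$. By the compound Poisson variance formula, $\mathbb E\operatorname{Cov}(h\mid t)=I$. By (1), $\mathbb E[h\mid t]=J^Tu_t$, where
$$J=\Big(\sqrt{\tfrac{\alpha}{1-\alpha}}\,I,\ \sqrt{\tfrac c2}\,TG,\ \sqrt{\tfrac c2}\,T^TG\Big).$$
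Linear regression gives $F:=\mathbb E\,\xi\xi^T=J(I+J^TJ)^{-1}J^T$. Equivalently,
$$F=K_\alpha(I+K_\alpha)^{-1},\qquad K_\alpha=c\,\Phi(X)+\tfrac{\alpha}{1-\alpha}I. \tag{9}$$

Every outgoing message has $X'\preceq F\preceq K_\alpha$ and $\operatorname{rank}X'\le k$. By (3),
$$\|X'\|\le c\lambda_k\|X\|+O(\alpha).$$
If $c\lambda_k<1$, then $X$ and $F$ are $O(\alpha)$ uniformly over rounds and schemes.

Conversely, suppose $0\preceq Y\preceq F$ and $\operatorname{rank}Y\le k$. Let $\Pi$ project onto the range of $F^{-1/2}YF^{-1/2}$. Sending $\Pi F^{-1/2}\xi$ takes $k$ numbers and gives $X'=F^{1/2}\Pi F^{1/2}\succeq Y$.

Now let $\mu=c\lambda_k>1$. In the first round $F=\alpha I$, so we can achieve $X\succeq\alpha X_*$. If $X\succeq\epsilon X_*$, then $K_\alpha\succeq\mu\epsilon Y_*$. The map $K\mapsto K(I+K)^{-1}$ is monotone and $Y_*\preceq I$, so we can achieve
$$X'\succeq\frac{\mu\epsilon}{1+\mu\epsilon}\,Y_*.$$
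Alternate between $X_*$ and $Y_*$. The coefficient converges to $1-1/\mu$, whatever $\alpha$ is. ∎

*Expansion of the posterior.* Consider now an arbitrary scheme. For each incoming message put $z_l=T_\pm x_l$. Let $z$ denote such a vector with a uniform direction. Then $\mathbb Ez=0$ and
$$K:=c\,\mathbb E\,zz^T=c\,\Phi(X).$$

Let $P_0$ be the law under which $y$, the two Poisson counts and all incoming messages are independent, with their true marginals. By (1), the input given $t=a$ has the following density with respect to $P_0$:
$$\Lambda_a=(1+u_a\cdot y)\,\Lambda'_a,\qquad \Lambda_a'=\prod_l(1+u_a\cdot z_l).$$
Its unconditional density is $\bar\Lambda=\frac1q\sum_a\Lambda_a$. Moreover $\bar\Lambda\,\xi=\frac1q\sum_a\Lambda_au_a$, where we set $\xi=0$ if $\bar\Lambda=0$.

Suppose $v\le1$, $\operatorname{tr}K=O(v^2)$ and $\alpha\le v^4$. The constants below depend only on $q$ and the constant in this bound. Put $s=\sum_lz_l$ and $\kappa_j=c\,\mathbb E(u_a\cdot z)^j$. Conditioning on the counts gives
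$$\mathbb E_0\Lambda_a'=1,\qquad \mathbb E_0(\Lambda_a')^2=e^{\kappa_2},\qquad \mathbb E_0[\Lambda'_a\,u_a\cdot s]=\mathbb E_0(u_a\cdot s)^2=\kappa_2.$$
Therefore
$$\mathbb E_0(\Lambda'_a-1-u_a\cdot s)^2=e^{\kappa_2}-1-\kappa_2=O(v^4).$$
Also $\mathbb E_0(\Lambda_a-\Lambda_a')^2=O(\alpha)$. Summing over $a$ and using $|\xi|\le\sqrt q$, we obtain in $L^2(P_0)$
$$\bar\Lambda=1+O(v^2),\qquad \bar\Lambda\,\xi=s+O(v^2),\qquad \xi=s+O(v^2). \tag{10}$$
Since $\mathbb E_0\,ss^T=K$, it follows that
$$\mathbb E\,\xi\xi^T=\mathbb E_0\,\bar\Lambda\,\xi\xi^T=K+O(v^3). \tag{11}$$

*Proof of Theorem 1(b).* With $k$ symbols, $X$ always has rank at most $k$. Take $v=\alpha^{1/4}$. If $\|X\|\le v^2$, then (3) and (11) give
$$\|X'\|\le c\lambda_kv^2+O(v^3)\le v^2$$
for small $\alpha$. By induction, $\rho=O(\sqrt\alpha)$ in every round. For BP take $k=q-1$, when the rank condition holds automatically. ∎

## APPENDIX B: COUNTING BITS AT LARGE DEGREE

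Here $q$ and $M$ are fixed and $T=M/\sqrt c$, so $K=\Phi_M(X)$. Constants may depend on $q$ and $M$, but not on $c$.

**Lemma 8.** *There is $C\ge1$ such that, for every $\epsilon>0$, there are $c_0,v_0>0$ with the following property. Suppose $c\ge c_0$, $0<v\le v_0$, $0\le\alpha\le v^4$, and*
$$\mathbb E|x|^2\le v^2,\qquad \mathbb E|x|^4\le Cv^4. \tag{12}$$
*Then a node can generate a standard Gaussian vector $g\in V$ from its input and private randomness, such that every randomized function $m'$ of the input and $g$ satisfies*
$$\mathbb E|x'|^4\le Cv^4,\qquad \|X'-K^{1/2}\Sigma K^{1/2}\|\le\epsilon v^2,\qquad\text{where }\Sigma=\operatorname{Cov}\big(\mathbb E[g\mid m']\big).$$

*Proof.* We first bound the fourth moment, assuming only $\mathbb E|x|^2\le v^2$, $c\,\mathbb E|z|^4\le v^4$ and $\alpha\le v^4\le 1$. Then $\kappa_j=O(v^j)$ for $j=2,3,4$, using Cauchy–Schwarz for $j=3$. For $0\le j\le4$,
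$$\mathbb E_0(\Lambda'_a)^j=\exp\sum_{i=2}^4\binom ji\kappa_i=1+\binom j2\kappa_2+\binom j3\kappa_3+O(v^4).$$
The fourth finite difference in $j$ removes the cubic polynomial. So $\mathbb E_0(\Lambda_a'-1)^4=O(v^4)$. Also $\mathbb E_0(\Lambda_a-\Lambda'_a)^4=O(\alpha)$. Thus $\Delta=\max_a|\Lambda_a-1|$ satisfies $\mathbb E_0\Delta^4=O(v^4)$.

We have $\bar\Lambda|\xi|=O(\Delta)$. This implies $\bar\Lambda|\xi|^4=O(\Delta^4)$: use $\bar\Lambda\ge1/2$ if $\Delta\le1/2$, and $|\xi|\le\sqrt q$ otherwise. Hence $\mathbb E|\xi|^4\le Cv^4$, and this defines $C$.

Under (12) we have
$$c\,\mathbb E|z|^4\le C\|M\|_{\rm op}^4\,v^4/c, \tag{13}$$
so the assumption above holds for large $c$. Since $x'=\mathbb E[\xi\mid m']$, Jensen's inequality gives the first claim.

Next consider any sequence of admissible cases with $c\to\infty$ and $v\to0$. Pass to a subsequence with $K/v^2\to K_\infty$. By (13) and Cauchy–Schwarz, $c\,\mathbb E|z|^3=o(v^3)$. Under $P_0$, the logarithm of the characteristic function of $s/v$ is therefore
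$$c\,\mathbb E\big(e^{i\theta\cdot z/v}-1\big)\longrightarrow-\tfrac12\theta^TK_\infty\theta.$$
By (10), $\xi/v$ converges in law to $N(0,K_\infty)$, both under $P_0$ and under the true law. Its fourth moments are bounded, so it also converges in the quadratic Wasserstein distance.

The sequence was arbitrary. So for any $\epsilon'>0$ we can choose $c_0,v_0$ such that there is always a coupling with
$$\mathbb E|\xi-K^{1/2}g|^2\le\epsilon'^2v^2.$$
The node samples $g$ given $\xi$ from this coupling. Conditioning on $m'$ shows that $x'$ is within $\epsilon'v$ of $K^{1/2}\mathbb E[g\mid m']$ in $L^2$. Both vectors have $L^2$ norm $O(v)$, which proves the second claim. ∎

*Proof of Theorem 1(c).* Suppose a value of $m'$ has probability $p$, and $g$ has conditional mean $\mu$ given that value. By Jensen's inequality,
$$p\,e^{|\mu|^2}\le\mathbb E\,e^{\mu\cdot g}=e^{|\mu|^2/2},$$
so $|\mu|^2\le2\ln(1/p)$. Averaging over the $L$ values gives $\operatorname{tr}\Sigma\le2\ln L\le k$. Also $0\preceq\Sigma\preceq I$.

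Take $v=\alpha^{1/4}\le v_0$. We show by induction that every round satisfies (12) and $\|K\|_{(k)}\le v^2/(2q)$. Both hold for empty messages. By Lemmas 7(iii) and 8, for small enough $\epsilon$,
$$\|\Phi_M(X')\|_{(k)}\le\lambda_k(M)\frac{v^2}{2q}+O(\epsilon v^2)\le\frac{v^2}{2q},\qquad \operatorname{tr}X'\le\operatorname{tr}K+O(\epsilon v^2)\le v^2.$$
Lemma 8 also preserves the fourth moment bound, which completes the induction.

The trace bound applies equally when $m'$ is the whole input. So $\mathbb E|\xi|^2\le\sqrt\alpha$ in every round. ∎

**Lemma 9.** *Let $\lambda=\lambda(M)\ge1.005$. Suppose $H\succeq0$ has rank $d\ge1$ and $\Phi_M(H)=\lambda H$. Suppose the projection $\Pi$ onto $\ker H$ satisfies $\Phi_M(\Pi)\preceq\lambda'\Pi$ with $\lambda'<\lambda$. Then schemes with $6d$ bits detect for all large $c$.*

*Proof.* Split $[-4,4]$ into 64 equal intervals, and let $f$ round to the nearest midpoint. For a standard Gaussian $\gamma$, the mean square error is at most
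$$\tfrac1{256}+\mathbb E\big[(|\gamma|-3)^2;\,|\gamma|>4\big]<0.0041.$$
So $\sigma=\operatorname{Var}\mathbb E[\gamma\mid f(\gamma)]$ satisfies $\sigma\lambda>1$.

Scale $H$ so that $H+\Pi\succeq I$. Put $h=\langle H,X\rangle$ and $v^2=2h$. We maintain
$$\langle\Pi,X\rangle\le h,\qquad \mathbb E|x|^4\le Cv^4. \tag{14}$$
These conditions imply (12).

In the first round, fix a unit vector $e$ in the range of $H$. Send a random sign $m$ with conditional mean $e\cdot y/\sqrt q$. Then $x=\alpha m e/\sqrt q$, which satisfies (14) with $h>0$.

In later rounds ignore $y$, so Lemma 8 applies with $\alpha=0$. Send $f$ of each coordinate of $g$ in an orthonormal basis of $K^{1/2}(\operatorname{range}H)$. Then $\Sigma$ is $\sigma$ times the projection onto that space. Consequently
$$h'=\sigma\langle H,K\rangle+O(\epsilon h)=\big(\sigma\lambda+O(\epsilon)\big)h,\qquad \langle\Pi,X'\rangle\le\big(\sigma\lambda'+O(\epsilon)\big)h.$$
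For small $\epsilon$, the conditions (14) persist and $h$ grows geometrically until $2h>v_0^2$. This level does not depend on $\alpha$. ∎

For Theorem 3(b), apply Lemma 9 with $H=D\oplus D\oplus0$ and $\lambda'=0$.

For Proposition 2, the Fourier calculation in Appendix B of [5] shows that the eigenvalues of $M^TM$ are proportional to
$$\big(2c_{\rm in}-c^{(1)}_{\rm out}-c^{(2)}_{\rm out}\big)^2+\big(c^{(1)}_{\rm out}-c^{(2)}_{\rm out}\big)^2\tan^2(\pi j/q),\qquad 1\le j\le q-1.$$
The maximum is attained only at $j=(q\pm1)/2$. Let $H$ project onto this plane. Since $M$ is normal, $\Phi_M(H)=\lambda H$ and $\Phi_M(\Pi)=M^TM\,\Pi$. So Lemma 9 applies with $d=2$.

## APPENDIX C: FIXED AVERAGE DEGREE

*Proof of Theorem 4.* Take the smallest odd $n\ge24k$ for which (4) is available, so $n=O(k)$. Put $\Theta=\sqrt{1.0051/c}\;M_0$. Then $\|\Theta\|_{\rm op}^2\le1.51/c<1$. Hence there are jointly Gaussian standard vectors $g,g'\in\mathbb R^{2n}$ with $\mathbb E\,gg'^T=\Theta$.

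Cut the real line into $r$ intervals of equal Gaussian measure. The groups are the $q=r^{2n}$ resulting boxes, and
$$c_{ab}=\tfrac c2\,q^2\,\Pr(g\in a,\ g'\in b).$$
This model is balanced. Its transfer matrix $T$ is the compression of the operator $\Gamma f(g)=\mathbb E[f(g')\mid g]$ to centred functions that are constant on boxes.

By Mehler's formula, $\Gamma$ preserves the span of the Hermite polynomials of each degree $j$, and acts there as the $j$th symmetric tensor power of $\Theta$. Thus $T$ is a compression of $\Theta\oplus\Theta'$ with $\|\Theta'\|_{\rm op}\le\|\Theta\|_{\rm op}^2$. We may take $\Theta'$ finite-dimensional, by compressing it to the span of the higher degree parts of the box functions. By Lemma 7(ii) and (8),
$$c\lambda_k(T)\le\max\big\{1.0051\,\lambda_k(M_0),\ 1.51^2/c\big\}<1.$$

It remains to bound $\lambda(T)$ from below. Let $\phi(\gamma)$ be the conditional mean of a standard Gaussian given its interval, scaled to variance one. Then $\eta_r=\|\phi(\gamma)-\gamma\|_{L^2}\to0$ as $r\to\infty$.

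The maps $w\mapsto\sum_iw_i\phi(g_i)$ and $w\mapsto w\cdot g$ are isometries into $L^2$. By independence of the coordinates, they differ by $\eta_r$ in operator norm. So $T$ has a compression within $2\eta_r$ of $\Theta$. On contractions, $\lambda$ is 2-Lipschitz in operator norm by (2). Hence
$$c\lambda(T)\ge1.0051-4c\,\eta_r\ge1.005$$
for some $r$ depending only on $c$. Theorem 1 completes the proof. ∎

## APPENDIX D: A WIDTH THAT WORKS FOR ALL MODELS

*Proof of Theorem 6.* We test $T$ against the creation operators of free probability, using Haagerup's Cauchy–Schwarz inequality [18]. Assume $\lambda>0$.

Index a basis of $\mathbb R^k$ by the words of length at most $d$ in the letters $\pm$. Let $\ell_\pm$ prepend a letter, giving zero if the word becomes too long. Put $W_\pm=\ell_\pm+\ell_\mp^T$.

The contractions $\ell_+$ and $\ell_-$ have orthogonal ranges. So $\sum_\pm\ell_\pm\otimes\ell_\pm$ has norm at most $\sqrt2$, and $\sum_\pm\ell_\pm\otimes\ell_\mp^T$ has norm at most $1$. Adding these two operators and their transposes gives
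$$\Big\|\sum_\pm W_\pm\otimes W_\pm\Big\|_{\rm op}\le2+2\sqrt2. \tag{15}$$

On $(q-1)\times k$ matrices define
$$\mathcal V(Z)=\tfrac1{\sqrt2}\sum_\pm T_\pm Z\ell_\pm^T,\qquad \mathcal A(Z)=(\mathcal V+\mathcal V^*)(Z)=\tfrac1{\sqrt2}\sum_\pm T_\pm ZW_\pm^T.$$
We bound the largest eigenvalue of $\mathcal A$ from both sides.

*Lower bound.* By Lemma 7(i), a multiple $H$ of $X_*+Y_*$ satisfies $\Phi(H)=\lambda H$ and $\operatorname{tr}H=1$. Draw $g\sim N(0,H)$, and put $Z_j=\lambda^{-j/2}\mathcal V^j(g\,e_\emptyset^T)$ for $0\le j\le d$. These matrices are supported on words of different lengths, and
$$\mathbb E\|Z_j\|^2=\lambda^{-j}\operatorname{tr}\Phi^j(H)=1.$$
For $Z=\sum_j\sin\frac{\pi(j+1)}{d+2}\,Z_j$ we get
$$\mathbb E\langle Z,\mathcal A Z\rangle=2\sqrt\lambda\,\cos\Big(\frac\pi{d+2}\Big)\,\mathbb E\|Z\|^2. \tag{16}$$

*Upper bound.* Let $\|Z\|=1$, with singular value decomposition $Z=OSP^T$. Put $X=OSO^T\in\mathcal S_k$ and $Y=PSP^T$, so $\|Y\|=1$. Then
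$$\langle Z,\mathcal AZ\rangle=\sum_\pm\Big\langle\tfrac1{\sqrt2}S^{1/2}O^TT_\pm OS^{1/2},\ S^{1/2}P^TW_\pm PS^{1/2}\Big\rangle.$$
Cauchy–Schwarz and (15) give
$$\langle Z,\mathcal AZ\rangle^2\le\langle X,\Phi(X)\rangle\,\Big\langle Y,\sum_\pm W_\pm YW_\pm^T\Big\rangle\le(2+2\sqrt2)\,\lambda_k.$$
Comparing with (16) proves the inequality. The last assertion follows from Theorem 1(a). ∎
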